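# Near-Tight Bounds for Simultaneous Queries in Non-Convex Stochastic Optimization with Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples it takes to find an $\epsilon$-stationary point of a smooth non-convex function when each sample can be evaluated at $K$ points chosen in advance. Under mean-squared smoothness, Arjevani et al. showed that the answer is of order $\epsilon^{-3}$ for every $K\ge2$. We show that $K$ matters once the noise is anisotropic.

Suppose the gradient noise has variance at most $\sigma^2$ and is mean-square Lipschitz in the norm $\|Ax\|$, where $A$ is a known matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge\lambda_\infty>0$. In high dimension and for small $\epsilon$, every randomized algorithm needs $\Omega(\Delta\sigma\Lambda_K\epsilon^{-3})$ samples. Here $\Delta$ is the initial gap and $\Lambda_K=\sup_k(\lambda_1\cdots\lambda_k/K)^{1/k}$ is, up to a constant, the $K$th entropy number of $A$. For $K\ge2$, a new algorithm matches this bound within a factor $O(\log K)$, and within a constant when the noise is spread over at least $\log K$ directions.

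## 1 Introduction

Variance reduction rests on one operation: evaluate the same random sample at two points and subtract. When samples are scarce and gradient evaluations are cheap or parallel, one could evaluate each sample at many more points. This paper asks how many samples that can save in non-convex optimization.

We use the model of Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth [1]. The goal is a point $x$ with $\mathbb E\|\nabla F(x)\|\le\epsilon$, for an objective satisfying
$$F(0)-\inf F\le\Delta,\qquad \|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|.\tag{1}$$
In each round the algorithm names $K$ points. The oracle then draws one fresh sample $z$ and returns $F(x)$ and an unbiased gradient estimate $g(x,z)$ at each point. The cost is the number of rounds, that is, of samples.

Two lower bounds are proved in [1]:

1. If $g$ has variance at most $\sigma^2$, then $\Omega(\Delta L\sigma^2\epsilon^{-4})$ rounds are necessary. SGD attains this with $K=1$ [7].
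2. If $g$ is also $\bar L$-Lipschitz in mean square, then $\Omega(\Delta\bar L\sigma\epsilon^{-3})$ rounds are necessary. SPIDER and SNVRG attain this rate with $K=2$ [5, 15].

Neither bound depends on $K$, so in these classes queries beyond the second are worth at most a constant factor.

Mean-squared smoothness, however, assigns the same constant to every direction. Write $\xi=g-\nabla F$ for the noise. We study the finer condition
$$\mathbb E\|\xi(x,z)\|^2\le\sigma^2,\qquad \mathbb E\|\xi(x,z)-\xi(x',z)\|^2\le\|A(x-x')\|^2,\tag{2}$$
where $A$ is a known positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

For twice continuously differentiable losses $f(x,z)$, the second inequality holds whenever $\mathbb E(\nabla^2f-\nabla^2F)^2\preceq A^2$ everywhere. For example, take a generalized linear loss with features in the unit ball and second derivative bounded by one, plus any deterministic smooth term. Then $A^2$ can be the second-moment matrix of the features, which may be far from a multiple of the identity. Can additional queries exploit this, and how far?

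### 1.1 Contributions

Let $\lambda_\infty=\inf_i\lambda_i$, and define
$$\Lambda_K=\sup_{k\ge1}\Big(\frac{\lambda_1\cdots\lambda_k}{K}\Big)^{1/k}.\tag{3}$$
Our main result, Theorem 3, applies when $K\ge2$, $\lambda_\infty>0$ and $\epsilon$ is below an explicit threshold. It has two parts.

1. In sufficiently high dimension, every randomized algorithm needs $\Omega(\Delta\sigma\Lambda_K\epsilon^{-3})$ rounds.
2. In every dimension, $O(\Delta\sigma\Lambda_K\epsilon^{-3}\log K)$ rounds suffice. The factor $\log K$ disappears if no single direction carries more than a $1/\log K$ share of either bound in (2). The lower bound holds under that restriction too, so it is then tight up to a numerical constant.

The result has three consequences.

- **A polynomial hierarchy in $K$.** Call the spectrum *$k$-spiked* if $k$ eigenvalues equal $\lambda_1$ and the rest equal $\lambda_\infty$. Then
$$\Lambda_K=\max\{\lambda_1K^{-1/k},\ \lambda_\infty\}.$$
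Up to the logarithm, $K$ queries save a factor $K^{1/k}$ until the level $\lambda_\infty$ is reached. No algorithm saves more.

- **A stronger $\epsilon^{-3}$ lower bound.** Since $\Lambda_2\ge\lambda_1/2$, two-point methods gain at most a constant from anisotropy in the worst case. For them, noise that changes quickly along one known direction is as hard as noise that changes quickly along all directions.

- **A separation between simultaneous and sequential queries.** If the $K$ evaluations of a sample may be chosen one after another, the factor $K^{-1/k}$ improves to $O(k\log K/K)$ (Proposition 2). This separates the two oracle models of [1] polynomially in $K$, for fixed $k\ge2$ and small $\lambda_\infty$.

### 1.2 Our approach

Both bounds come from the same calculation. Let $\ell=\sigma/\Lambda_K$. A Euclidean ball of radius $\ell$ splits into about $K$ regions whose diameter in the norm $\|A\cdot\|$ is of order $\sigma$. The noise can be independent from one region to the next. Estimating a gradient takes $\sigma^2/\epsilon^2$ samples, and $K$ queries let those samples serve the whole ball. A descent method travels a distance of order $\Delta/\epsilon$, so it needs $\Delta/(\epsilon\ell)$ such batches. The product is $\Delta\sigma\Lambda_K/\epsilon^3$.

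Our algorithm carries this out at all scales. It evaluates each sample on a net of the places that the iterate might reach next.

The lower bound needs a new instance, because the noise in [1] changes quickly along each of many hidden directions. We instead let it change quickly only along a few known coordinates, and we place many disjoint cells in those coordinates. In each cell, the gradient contains a random high-dimensional vector buried in Gaussian noise.

The algorithm must pass a sequence of stages. Each stage requires the vector of one of its $K$ cells, and the identity of that cell is hidden until the previous stage is complete. The algorithm can work on cells in advance or wait to learn the right one. Both choices cost order $\sigma^2/\epsilon^2$ rounds per stage. The main difficulty is to realize this with a smooth function that has no other stationary points.

### 1.3 Related work

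The closest work is [1], from which we take the model and the idea of multiplying the length of a chain by an estimation cost. Chains of hidden random directions go back to Woodworth and Srebro [14] and Carmon et al. [3]. Peng, Tang and Jia [12] hide directions in dense, weakly informative components of a finite sum, and our Gaussian noise plays a similar role.

Arjevani et al. [2] and Fradin et al. [6] separate the smoothness of the noise from that of the objective. They use a scalar constant for the noise, and their lower bounds do not depend on $K$. Matrix smoothness assumptions have been used to save communication [13].

Parallel queries to a noiseless oracle were studied by Nemirovski [11] and, for stationary points, by Zhou et al. [16]. The latter show that polynomially many parallel queries do not help in high dimension. In our setting they help in every dimension. We know of no earlier bound that relates the $K$-query complexity to the spectrum of $A$.

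Our algorithm combines the nested reference points of SNVRG [15], Heinrich's multilevel method for parameter-dependent expectations [9], and normalized descent [4]. Formula (3) for entropy numbers is due to Gordon, König and Schütt [8]. The only nonelementary result that we use without proof is the mean estimator of Lugosi and Mendelson [10].

### 1.4 Organization

Section 2 defines the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats singular matrices and sequential queries, and Section 6 lists open questions. Routine estimates are in the appendix.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $e_1$ for the first coordinate vector, and $[K]=\{1,\dots,K\}$. For a vector-valued map, $\nabla$ denotes the Jacobian. The letters $c,C$ denote positive numerical constants whose values may change.

## 2 Setup

**Function class.** Objectives are differentiable functions $F:\mathbb R^d\to\mathbb R$ satisfying (1).

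**Optimization protocol.** In round $t$, the algorithm chooses $x^{(t,1)},\dots,x^{(t,K)}$ as a measurable function of its own randomness and all earlier responses. The oracle draws an independent $z^{(t)}$ and returns $F(x^{(t,i)})$ and $g(x^{(t,i)},z^{(t)})$ for each $i\in[K]$. The algorithm knows $d$ and all parameters of the class, including $A$.

**Oracle class.** A *spectrum* is an infinite nonincreasing sequence $\lambda_i\ge0$ with $\lambda_1>0$. In dimension $d$ we take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, which loses nothing by rotation. We require $\mathbb E\,\xi(x,z)=0$ and (2). We also fix $\kappa\ge1$ and require, for every unit vector $q$,
$$\mathbb E\langle q,\xi(x,z)\rangle^2\le\frac{\sigma^2}{\kappa},\qquad \mathbb E\langle q,\xi(x,z)-\xi(x',z)\rangle^2\le\frac{\|A(x-x')\|^2}{\kappa}.\tag{4}$$
For $\kappa=1$, this follows from (2) and adds no restriction.

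**Complexity measure.** Let $\mathfrak m_\epsilon(K)$ be the least $N$ such that, in every dimension, some algorithm guarantees $\mathbb E\|\nabla F(x^{(N,1)})\|\le\epsilon$ on all admissible pairs $(F,g)$. We suppress the dependence on $\Delta,L,\sigma,\kappa$ and the spectrum.

**Entropy numbers.** The next lemma, essentially from [8], gives the geometric meaning of $\Lambda_K$. Appendix A contains a proof.

**Lemma 1.** *For every spectrum and every $K\ge1$:*

1. *$\lambda_\infty\le\Lambda_K\le\lambda_1$, and $\Lambda_K\le3\Lambda_{K'}$ whenever $K'\le3K$.*
2. *For some $k$, the unit ball of $\mathbb R^k$ contains points $p_1,\dots,p_K$ with $\|A(p_i-p_{i'})\|\ge\Lambda_K/2$ for $i\ne i'$.*
3. *In every dimension there is a set $\mathcal N\ni0$ of at most $K$ points such that $\min_{p\in\mathcal N}\|A(x-p)\|\le6\Lambda_K$ whenever $\|x\|\le1$.*

## 3 Lower bound for randomized algorithms

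We first construct an instance at unit scale, then bound the progress of any algorithm on it, and finally rescale.

### 3.1 The hard function

Fix $K$, a spectrum with $\lambda_\infty>0$, a number of stages $T\ge1$, and a large integer $D$. Take $k$ and $p_1,\dots,p_K$ from Lemma 1.2, and set
$$B=\frac{\operatorname{diag}(\lambda_1,\dots,\lambda_k)}{\Lambda_K},\qquad r=\frac{\Lambda_K}{\lambda_1}\le1,\qquad R=\frac{\Lambda_K}{\lambda_\infty}\ge1.$$
Thus $\|B\|=1/r$. The variable is $x=(v,y,h_1,\dots,h_T)$, with $v\in\mathbb R^k$ and $y,h_j\in\mathbb R^D$.

Fix smooth nonincreasing functions $\chi,\Gamma,W,\Phi:[0,\infty)\to[0,\infty)$, each constant near zero, such that:

- $\chi=1$ on $[0,1]$ and $\chi=0$ on $[3/2,\infty)$;
- $\Gamma=1$ on $[0,0.3]$ and $\Gamma=0$ on $[0.5,\infty)$;
- $W'\le-1$ on $[0.3,0.5]$ and $W=0$ on $[0.6,\infty)$;
- $\Phi'\le-1$ on $[0.5,4]$ and $\Phi=0$ on $[5,\infty)$.

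**Cells.** For $\alpha=(j,i)$ with $0\le j<T$ and $i\in[K]$, let $\theta_\alpha=4je_1+p_i$. *Cell $\alpha$* is the set $\{v:\|B(v-\theta_\alpha)\|<1/4\}$. Cells of the same stage $j$ are disjoint by Lemma 1.2. Cells of different stages are disjoint because their centers differ by at least $2$ in the first coordinate. Define
$$\psi_\alpha(v)=\chi\big(8\|B(v-\theta_\alpha)\|\big),\qquad \rho(y)=\chi(\|y\|/R)\,y.$$
The support of $\psi_\alpha$ lies inside cell $\alpha$. The chain rule gives
$$\|\nabla\psi_\alpha\|\le\frac Cr,\quad \|\nabla^2\psi_\alpha\|\le\frac C{r^2},\quad \|\rho(y)\|\le\min\{\|y\|,2R\},\quad \|\nabla\rho\|\le C,\quad \|\nabla^2\rho\|\le\frac CR.\tag{5}$$

**Random parameters.** Draw the following independently:

- a *key* $u_\alpha\sim\mathsf N(0,I_D/D)$ for each cell;
- a uniform index $I_j\in[K]$ for each stage;
- *tokens* $w_1,\dots,w_T$, uniform on the unit sphere of $\mathbb R^D$.

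We call $(j,I_j)$ the *active cell* of stage $j$, and write $\theta_j$ and $u_j$ for its center and key. Let $\mathcal E$ be the event that all keys have norm in $[0.9,1.1]$ and pairwise distances greater than $1$. Then $\mathbb P(\mathcal E)\to1$ as $D\to\infty$.

**The function.** Let $a=c_0r$. The numerical constants $c_0\le1$ and $M$ are chosen in the proof of Lemma 3. Put
$$\delta_j=\|h_j-w_j\|,\qquad s_j=\Gamma(\delta_j),\qquad \gamma_j=\Gamma(\|y/a-u_j\|),\qquad V_j(v)=\sqrt{r^2+\|v-\theta_j\|^2},$$
with the conventions $s_0=1$ and $s_{T+1}=0$. Also put
$$Q(h)=\tfrac12\max\{\|h\|-2,0\}^2,\qquad b_j=s_{j+1}+\gamma_{j-1}s_{j-1}(1-s_j).$$
The hard function is $F=H+G+Z$, where
$$
\begin{aligned}
H&=\frac{\|y\|^2}{2a}-\sum_\alpha\psi_\alpha(v)\langle u_\alpha,\rho(y)\rangle,\\
G&=V_0(v)+\sum_{j=1}^{T-1}s_j\big(V_j(v)-V_{j-1}(v)\big),\\
Z&=\sum_{j=1}^{T}\big[Q(h_j)-MW(\delta_j)-b_j\Phi(\delta_j)\big].
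\end{aligned}\tag{6}
$$

The three parts act in turn. Once $h_1,\dots,h_j$ are near their tokens, $G$ telescopes to $V_j$ and pulls $v$ into the active cell of stage $j$. There $H$ pulls $y$ toward $au_j$. This makes $\gamma_j=1$, and then $Z$ pulls $h_{j+1}$ toward $w_{j+1}$.

The term $H$ does not depend on which cells are active. We will also use that $|V_j-V_{j-1}|\le\|\theta_j-\theta_{j-1}\|\le6$.

**Lemma 2.** *On $\mathcal E$, we have $F(0)-\inf F\le CT$, and $\nabla F$ is $(CR/r^2)$-Lipschitz.*

The proof is in Appendix B. The next lemma rules out stationary points until the last token has been found.

**Lemma 3.** *On $\mathcal E$, every $x$ with $\delta_T>0.6$ satisfies $\|\nabla F(x)\|\ge1/20$.*

**Proof.** Suppose that $\delta_T>0.6$ and $\|\nabla F(x)\|<1/20$.

*Step 1: the blocks $h_j$.* Apart from $Q$, the function depends on $h_j$ only through $\delta_j$. Hence
$$\nabla_{h_j}F=\nabla Q(h_j)+\phi_j\frac{h_j-w_j}{\delta_j},\qquad \phi_j=-MW'(\delta_j)-b_j\Phi'(\delta_j)+\Gamma'(\delta_j)\frac{\partial F}{\partial s_j},$$
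where the term containing $\phi_j$ is zero if $\delta_j=0$.

The variable $s_j$ occurs only in $b_{j-1},b_j,b_{j+1}$ and $G$, so $|\partial F/\partial s_j|\le3\Phi(0)+6$. Choose $M=1+(3\Phi(0)+6)\sup|\Gamma'|$. Since $\Gamma'$ vanishes outside $[0.3,0.5]$,
$$\phi_j\ge0\text{ always},\qquad \phi_j\ge1\text{ if }\delta_j\in[0.3,0.5],\qquad \phi_j\ge b_j\text{ if }\delta_j\in[0.5,4].$$
We have $\langle\nabla Q(h_j),h_j-w_j\rangle\ge0$, because $Q$ is convex and is minimized at $w_j$. So both $\|\nabla Q(h_j)\|$ and $\phi_j$ are below $1/20$. This gives $\delta_j<4$ and $\delta_j\notin[0.3,0.5]$, and therefore $s_j\in\{0,1\}$. Moreover, if $s_j=0$ then $b_j<1$, which forces $s_{j+1}=0$.

Since $s_0=1$ and $s_T=0$, there is $j<T$ with $s_0=\dots=s_j=1$ and $s_{j+1}=\dots=s_T=0$. For this $j$,
$$\gamma_j=b_{j+1}<1.\tag{7}$$
With $h_1,\dots,h_T$ held fixed, $F$ equals $H(v,y)+V_j(v)-\gamma_j\Phi(\delta_{j+1})$ plus a constant.

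*Step 2: $y$ is small.* Differentiating gives
$$\nabla_yF=\frac ya-\sum_\alpha\psi_\alpha(v)\nabla\rho(y)^\top u_\alpha+\beta\Big(\frac ya-u_j\Big),\tag{8}$$
where $\beta\ge0$, and $\beta=0$ unless $\|y/a-u_j\|\le0.5$. If $\beta>0$, then $\|y/a\|\le1.6$. If $\beta=0$, then (5) and (8) give $\|y/a\|\le C$, since at most one $\psi_\alpha(v)$ is nonzero.

In both cases $\|y\|\le Cc_0r$, with $C$ independent of $c_0$. By (5), $\|\nabla_vH\|\le C\|y\|/r\le Cc_0$. Choose $c_0$ small enough that these bounds give $\|y\|<1$ and $\|\nabla_vH\|\le1/20$.

*Step 3: contradiction.* Now $\|\nabla V_j(v)\|<1/10$, so $\|v-\theta_j\|<r/\sqrt{99}<r/8$. Thus $\psi_\alpha(v)=1$ for the active cell of stage $j$, and the other $\psi_\alpha(v)$ vanish. Also, $\rho$ is the identity near $y$. Equation (8) becomes
$$\nabla_yF=(1+\beta)(y/a-u_j).$$
Hence $\|y/a-u_j\|<1/20$ and $\gamma_j=1$, contradicting (7). ∎

### 3.2 The oracle

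A sample is a family $z=(\zeta_\alpha)$ of independent $\mathsf N(0,I_D/D)$ vectors, one for each cell. For a noise level $\varsigma>0$, let
$$f(x,z)=F(x)-\varsigma\sum_\alpha\psi_\alpha(v)\langle\zeta_\alpha,\rho(y)\rangle,\qquad g=\nabla_xf.\tag{9}$$
In words, each key in $H$ is replaced by the noisy copy $u_\alpha+\varsigma\zeta_\alpha$. Write $\|x\|_\circ^2=\|Bv\|^2+\|y\|^2/R^2$.

**Lemma 4.** *The estimator $g$ is unbiased. For every $\kappa\ge1$ and all sufficiently large $D$,*
$$\mathbb E\|\xi(x,z)\|^2\le C\varsigma^2,\qquad \mathbb E\|\xi(x,z)-\xi(x',z)\|^2\le C\varsigma^2\|x-x'\|_\circ^2.$$
*The components along any unit vector satisfy the same bounds divided by $\kappa$.*

The proof is in Appendix B.

### 3.3 Bounding progress

**Lemma 5.** *Let $N\le T\varsigma^2/2000$. For any algorithm interacting with (9), the probability that some query in the first $N$ rounds has $\delta_T\le0.6$ is at most $1/9+o(1)$. The $o(1)$ term tends to zero as $D\to\infty$, uniformly over algorithms.*

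**Proof.** By conditioning on its randomness, we may assume that the algorithm is deterministic.

A round *touches* a cell if the $v$-part of one of its queries lies in that cell. Each round touches at most $K$ cells, and its responses involve $\zeta_\alpha$ only for those cells. We may therefore draw independent vectors $\zeta_{\alpha,1},\zeta_{\alpha,2},\dots$ in advance and use $\zeta_{\alpha,l}$ in the $l$th round that touches $\alpha$. This does not change the law of the interaction.

Let $\nu=\lfloor\varsigma^2/100\rfloor+1$, so that $N\le T\nu/20$. Call a cell *open* once $\nu$ rounds have touched it.

*Step 1: a modified interaction.* Let $F^{[j]}$ be obtained from (6) by deleting the summands of $G$ and $Z$ with index greater than $j$, except for their $Q$ terms, and setting $s_{j+1}=0$. It involves only the indices $I_0,\dots,I_j$ and the tokens $w_1,\dots,w_j$. Outside $H$, it involves only the keys $u_0,\dots,u_{j-1}$.

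We have $F^{[T]}=F$. For $j<T$, the functions $F^{[j]}$ and $F$ agree in a neighborhood of any point at which
$$\delta_i>0.6\ \text{ for all }i>j,\qquad\text{and}\qquad \|y/a-u_j\|>0.5.\tag{10}$$
Indeed, near such a point $s_i$, $W(\delta_i)$ and $b_i$ vanish for every $i>j$.

Let $j_t$ be the first stage whose active cell is not open at the start of round $t$, or $T$ if there is none. In the modified interaction, round $t$ is answered with $F^{[j_t]}$ in place of $F$, both in the function value and in (9). Steps 2 and 3 analyze this interaction.

*Step 2: the modified interaction is slow.* Let $\tau_j$ be the first round with $j_t\ge j$. Let $P_j$ be the set of $i\in[K]$ such that cell $(j,i)$ is touched at least $\nu/2$ times before round $\tau_j$. If $\tau_j>N$, set $P_j=\emptyset$.

Neither $\tau_j$ nor any response before round $\tau_j$ uses $I_j$. Hence $I_j$ is independent of $P_j$. There are at most $KN$ touches in total, so $\sum_j|P_j|\le2KN/\nu$, and
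$$\mathbb E\,\#\{j:I_j\in P_j\}=\frac1K\,\mathbb E\sum_j|P_j|\le\frac T{10}.$$

Suppose that $\tau_T\le N$. If $I_j\notin P_j$, the active cell of stage $j$ needs more than $\nu/2$ further touches. It receives at most one per round, so $\tau_{j+1}-\tau_j>\nu/2$. This can happen for at most $2N/\nu\le T/10$ stages. Thus $I_j\in P_j$ for at least $9T/10$ stages, and Markov's inequality gives
$$\mathbb P(\tau_T\le N)\le1/9.\tag{11}$$

*Step 3: hidden vectors are not guessed.* We show that, with probability $1-o(1)$, every query of every round $t\le N$ with $j_t<T$ satisfies (10) for $j=j_t$.

First consider a token $w_i$. The queries before round $\tau_i$ are independent of it. For a fixed $h$, the inequality $\|h-w_i\|\le0.6$ requires $h\ne0$ and $|\langle w_i,h\rangle|\ge0.8\|h\|$. This has probability at most $2/D$ by Chebyshev's inequality. A union bound over tokens and queries gives the first part of (10).

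Next fix a cell $\alpha$. Let $\bar u$ be the conditional mean of $u_\alpha$ given the $\nu-1$ noisy copies $u_\alpha+\varsigma\zeta_{\alpha,l}$ with $l<\nu$. Gaussian conditioning shows that
$$\bar u\sim\mathsf N\Big(0,\ \frac{\nu-1}{\nu-1+\varsigma^2}\cdot\frac{I_D}{D}\Big).$$
The residual $u^\perp=u_\alpha-\bar u$ is a centered isotropic Gaussian, independent of these copies, with covariance at most $I_D/D$. The first fraction in the display is at most $1/100$, so $\|\bar u\|\le1/8$ with probability $1-o(1)$.

Condition on these copies, all indices and tokens, and the variables of all other cells. Before the $\nu$th touch of $\alpha$, the stochastic gradients involve $u_\alpha$ only through the copies. The function values involve it only through $\langle u_\alpha,y\rangle$. Consequently each vector $y$ queried up to and including the round of the $\nu$th touch is a function of the inner products of $u^\perp$ with earlier ones.

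Apply Gram–Schmidt to these vectors, of which there are at most $KN$. Each new unit vector is determined by the coordinates of $u^\perp$ along the previous ones. Given those coordinates, the new coordinate is a centered Gaussian of variance at most $1/D$. The projection of $u^\perp$ onto the span therefore has expected squared norm at most $KN/D$. Its norm is at most $1/8$ with probability $1-o(1)$.

On these events, $|\langle u_\alpha,y\rangle|\le\|y\|/4$ for all the vectors $y$ in question. On $\mathcal E$ this gives
$$\|y/a-u_\alpha\|\ge\sqrt{0.81-1/16}>0.5.$$
A union bound over the $KT$ cells gives the second part of (10).

*Conclusion.* On the event of Step 3, induction on rounds shows that the true and modified interactions coincide. If also $\tau_T>N$, every query has $\delta_T>0.6$. The lemma follows from (11). ∎

### 3.4 The lower bound

**Theorem 1.** *There is a numerical constant $c>0$ with the following property. Let $K\ge1$, $\kappa\ge1$, $\lambda_\infty>0$ and*
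$$\epsilon\le c\,\min\Big\{\frac{L\sigma\lambda_\infty}{\lambda_1^2},\ \frac{\Delta\Lambda_K}{\sigma}\Big\}.\tag{12}$$
*Then*
$$\mathfrak m_\epsilon(K)\ge c\,\frac{\Delta\sigma\Lambda_K}{\epsilon^3}.$$

Two remarks precede the proof.

- The hard oracles are gradients of sample losses. The difference $f-F$ is a Gaussian process whose law is the same for all the hard functions.
- A flat spectrum has $\Lambda_K=\lambda_1$ for every $K$. Taking $\lambda_i=L=\bar L/\sqrt2$ recovers the $\epsilon^{-3}$ bound of [1] in the range (12). Taking $\lambda_i=cL\sigma/\epsilon$ recovers its $\epsilon^{-4}$ bound.

**Proof.** Choose $C_0\ge1$ so that Lemma 2 holds with constant $C_0$ and Lemma 4 with constant $C_0^2$. Set
$$\ell=\frac\sigma{\Lambda_K},\qquad \varsigma=\frac{\sigma}{40C_0\epsilon},\qquad T=\Big\lfloor\frac{\Delta}{40C_0\epsilon\ell}\Big\rfloor.$$
By (12), $T\ge1$. Let $f^\star(x,z)=40\epsilon\ell\,f(x/\ell,z)$ and $F^\star=\mathbb E_zf^\star$. Draw the parameters conditionally on $\mathcal E$.

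By Lemma 2, $F^\star$ has initial gap at most $\Delta$. Its gradient is Lipschitz with constant
$$\frac{40\epsilon}{\ell}\cdot\frac{C_0R}{r^2}=\frac{40C_0\epsilon\lambda_1^2}{\sigma\lambda_\infty}\le L.$$
By Lemma 4, the noise has variance at most $\sigma^2$. Its increments have second moment at most
$$\frac{\sigma^2}{\ell^2}\|x-x'\|_\circ^2=\sum_{i\le k}\lambda_i^2(v_i-v_i')^2+\lambda_\infty^2\|y-y'\|^2\le\|A(x-x')\|^2.$$
The directional bounds (4) follow in the same way, so the instance is admissible.

An algorithm for the scaled instance is also an algorithm for the unscaled one. Let $N\le T\varsigma^2/2000$ and take $D$ large. By Lemmas 3 and 5, with conditional probability at least $3/4$,
$$\|\nabla F^\star(x^{(N,1)})\|\ge40\epsilon/20=2\epsilon.$$
The expected gradient norm therefore exceeds $\epsilon$ on some instance. Hence $\mathfrak m_\epsilon(K)>T\varsigma^2/2000\ge c\Delta\sigma\Lambda_K/\epsilon^3$. ∎

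## 4 A nearly matching algorithm

Our algorithm estimates gradients at many points and later chooses among the estimates. The choice depends on the noise, so we must control the largest error.

**Lemma 6.** *Let $X_1,\dots,X_m$ be random vectors, possibly dependent. Suppose each covariance matrix has trace at most $s^2$ and norm at most $s^2/\kappa$. Given $b\ge C\log(2m)$ independent draws of the family, there are estimators $\hat\mu_i$, each using only the draws of $X_i$, such that*
$$\mathbb E\max_i\|\hat\mu_i-\mathbb EX_i\|\le Cs\sqrt{\frac{1+\log(2m)/\kappa}{b}}.$$

Appendix C derives this from [10].

### 4.1 Variance reduction on nets

Let $K\ge2$ and $\beta=18\Lambda_K$. By Lemma 1, there is a set $\mathcal N\ni0$ of at most $\lfloor K/2\rfloor$ points that covers the unit ball within distance $\beta$, measured by $\|A\cdot\|$. Set
$$\eta=\frac\epsilon{2L},\qquad S=\Big\lceil\frac{4\Delta}{\eta\epsilon}\Big\rceil,\qquad \ell_i=2^i\eta,\qquad \vartheta=1+\frac{\log K}{\kappa}.$$
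Let $n\ge0$ be the least integer with $\beta\ell_n\ge\sigma$ or $2^n\ge S$. For $0\le i\le n$ and a large numerical constant $C_1$, let
$$b_i=\Big\lceil C_1\Big(\frac{\vartheta\sigma^2}{\epsilon^2}\,2^{-3(n-i)/2}+\log K\Big)\Big\rceil.$$

A *level-$i$ epoch* is a block of $2^i$ steps beginning at a multiple of $2^i$. Starting from $x_0=0$, step $t=0,\dots,S-1$ proceeds as follows.

1. **Nets.** For each level $i$ whose epoch begins at $t$, set $\mathcal N_i=x_t+\ell_i\mathcal N$.

2. **Estimates.** For each such level, spend $b_i$ rounds and apply Lemma 6.
   - If $i<n$, query $\mathcal N_i\cup\mathcal N_{i+1}$. Form an estimate $\hat g_i(p,p')$ of $\nabla F(p)-\nabla F(p')$ for every pair in $\mathcal N_i\times\mathcal N_{i+1}$ with $\|A(p-p')\|\le6\beta\ell_i$.
   - If $i=n$, query $\mathcal N_n$. Form an estimate $\hat g_n(p)$ of $\nabla F(p)$ at each of its points.

3. **Reference points.** Set $p_0=x_t$. For $i\ge1$, keep the previous $p_i$ unless a level-$i$ epoch has just begun or $\|A(p_i-x_t)\|>2\beta\ell_i$. In those cases, choose $p_i\in\mathcal N_i$ with $\|A(p_i-x_t)\|\le\beta\ell_i$.

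4. **Update.** Set
$$\hat g=\hat g_n(p_n)+\sum_{i<n}\hat g_i(p_i,p_{i+1}),\qquad x_{t+1}=x_t-\eta\,\frac{\hat g}{\|\hat g\|},$$
with no move if $\hat g=0$.

In one final round, the algorithm queries a uniformly random iterate from $x_0,\dots,x_{S-1}$.

The procedure is well defined. Within a level-$i$ epoch the iterate moves at most $\ell_i$, so the required reference point exists. Also $\|A(p_i-p_{i+1})\|\le2\beta\ell_i+2\beta\ell_{i+1}=6\beta\ell_i$, so every estimate in the update is available.

### 4.2 Guarantees

**Theorem 2.** *For every spectrum, $K\ge2$, $\kappa\ge1$ and $\epsilon\le\sqrt{L\Delta}$,*
$$\mathfrak m_\epsilon(K)\le C\Big(1+\frac{\log K}\kappa\Big)\Big(\frac{\Delta\sigma\Lambda_K}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)+C\,\frac{L\Delta\log K}{\epsilon^2}.\tag{13}$$
*The algorithm does not use function values.*

**Proof.** If $n\ge1$, then $\beta\ell_{n-1}<\sigma$. By (2) and (4), the vectors estimated at any level $i\le n$ therefore satisfy the hypothesis of Lemma 6 with $s=12\sigma2^{i-n}$. There are at most $K^2$ of them.

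The nets are fixed before their samples are drawn. Applying Lemma 6 conditionally on the past, the expected largest error in a level-$i$ epoch is at most
$$C\sigma2^{i-n}\sqrt{\vartheta/b_i}\le CC_1^{-1/2}\,\epsilon\,2^{-(n-i)/4}.$$
The quantities estimated in the update sum to $\nabla F(x_t)$. For large $C_1$, the error $\varepsilon_t=\hat g-\nabla F(x_t)$ thus satisfies $\mathbb E\|\varepsilon_t\|\le\epsilon/4$.

For $\hat g\ne0$, we have $\langle\nabla F(x_t),\hat g/\|\hat g\|\rangle\ge\|\nabla F(x_t)\|-2\|\varepsilon_t\|$. Smoothness then gives
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|\varepsilon_t\|+L\eta^2/2,$$
which also holds when $\hat g=0$. Summing over $t$,
$$\frac1S\sum_{t<S}\mathbb E\|\nabla F(x_t)\|\le\frac\Delta{\eta S}+\frac\epsilon2+\frac{L\eta}2\le\epsilon.\tag{14}$$

Since $n\le S$, the number of rounds is at most
$$1+\sum_{i\le n}(S2^{-i}+1)b_i\le C\,\frac{\vartheta\sigma^2}{\epsilon^2}(S2^{-n}+1)+CS\log K.$$
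The choice of $n$ gives $S2^{-n}\le\max\{1,S\eta\beta/\sigma\}$. Finally, $S\le9L\Delta/\epsilon^2$ and $S\eta\le5\Delta/\epsilon$. Substituting proves (13). ∎

Combining the two theorems gives our main result.

**Theorem 3.** *Let $K\ge2$, $\kappa\ge1$ and $\lambda_\infty>0$. Suppose that (12) holds and $\epsilon\le\sigma\Lambda_K/(L\log K)$. Then*
$$c\,\frac{\Delta\sigma\Lambda_K}{\epsilon^3}\ \le\ \mathfrak m_\epsilon(K)\ \le\ C\Big(1+\frac{\log K}{\kappa}\Big)\frac{\Delta\sigma\Lambda_K}{\epsilon^3}.$$

**Proof.** Multiplying the two bounds in (12) gives $\epsilon^2\le L\Delta$, so Theorem 2 applies. The assumptions make both $\sigma^2/\epsilon^2$ and $L\Delta\log K/\epsilon^2$ at most $\Delta\sigma\Lambda_K/\epsilon^3$. ∎

For a $k$-spiked spectrum, the terms in (3) increase to $\lambda_1K^{-1/k}$ at index $k$. The later terms are weighted geometric means of that value and $\lambda_\infty$, and they converge to $\lambda_\infty$. This gives the formula in Section 1.1.

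For example, take $\Delta=L=\sigma=\lambda_1=1$, $\lambda_\infty=\epsilon/c$ and $K=\lceil\epsilon^{-p}\rceil$, with fixed $0<p<k$. For small $\epsilon$, the complexity is $\epsilon^{-3+p/k}$ up to a logarithmic factor. Every exponent strictly between $2$ and $3$ arises in this way.

## 5 Extensions

### 5.1 Statistical learning oracles with singular $A$

Theorem 1 holds for gradients of sample losses. For such oracles, the assumption $\lambda_\infty>0$ cannot simply be dropped.

**Proposition 1.** *Suppose that $\lambda_{k+1}=0$ and $g=\nabla_xf$, with each $f(\cdot,z)$ continuously differentiable. If $K\ge k+2$ and $\epsilon\le\sqrt{L\Delta}$, then $O((L\Delta+\sigma^2)/\epsilon^2)$ rounds suffice.*

**Proof.** Write $x=(v,y)$ with $v\in\mathbb R^k$, and let $\varphi=f-F$. By (2) and continuity, almost surely $\nabla\varphi$ does not depend on $y$. Integrating in $v$ shows that $\varphi(v,y)-\varphi(0,y)$ does not depend on $y$ either. Hence $\nabla_y\varphi$ is constant, and queries at $x$ and $0$ reveal $\nabla_yF(x)-\nabla_yF(0)$ exactly.

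Another $k$ function values give $\nabla_vF(x)$ to arbitrary accuracy by finite differences. Estimate $\nabla_yF(0)$ once, using $O(1+\sigma^2/\epsilon^2)$ rounds. Each further round then yields a gradient with expected error at most $\epsilon/4$, and (14) applies. ∎

### 5.2 Active oracles

The active oracle of [1, Section 5.2] lets an algorithm return to an earlier sample and evaluate it at a new point. There is then no need to query places that the iterate never reaches.

**Proposition 2.** *Suppose that samples may be revisited. For every $K'\ge2$ and $\epsilon\le\sqrt{L\Delta}$, some algorithm achieves $\mathbb E\|\nabla F(x)\|\le\epsilon$ while evaluating each sample at no more than $3\lambda_1/\Lambda_{K'}$ points. Its number of samples is bounded by the right side of (13), with $K'$ in place of $K$.*

**Proof.** Run the algorithm of Section 4 with parameter $K'$, but postpone each evaluation until the update needs it. Each estimator in Lemma 6 uses only its own data, so the iterates are unchanged.

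Within an epoch, a level-$i$ reference point is replaced only after the iterate has traveled more than $\beta\ell_i/\lambda_1$. Hence the epoch has at most $1+\lambda_1/\beta$ reference points. A level-$i$ sample is needed only at reference points of levels $i$ and $i+1$. Their number is at most $2+2\lambda_1/\beta\le3\lambda_1/\Lambda_{K'}$. ∎

For a $k$-spiked spectrum and $K\ge6$, take $K'=\lfloor K/3\rfloor^k$. Each sample is then evaluated at most $K$ times. For small $\epsilon$, the number of samples is
$$O\Big(\Big(1+\frac{k\log K}{\kappa}\Big)\frac{\Delta\sigma}{\epsilon^3}\max\Big\{\frac{\lambda_1}K,\ \lambda_\infty\Big\}\Big).$$
When $0<\lambda_\infty\le\lambda_1/K$, Theorem 1 shows that $K$ simultaneous queries need more samples by a factor $\Omega\big(K^{1-1/k}/(k\log K)\big)$.

## 6 Discussion

For small $\epsilon$ and $\lambda_\infty>0$, simultaneous queries replace the mean-squared smoothness constant by an entropy number, up to a factor $\log K$. The saving is in samples; we do not claim a saving in gradient evaluations. Three questions remain.

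**The logarithmic factor.** Our bounds match up to constants when $\kappa\ge\log K$. For $\kappa=1$ they differ by $\log K$, and we do not know how much of that factor is necessary.

**Unknown directions.** The algorithm builds its nets from $A$. It is open whether a comparable saving is possible when only the eigenvalues are known.

**Small eigenvalues and low dimension.** We have not determined the complexity when $\lambda_\infty$ is positive but too small for (12). Nor have we tried to minimize the dimension of the hard instances.

# Appendix

## A Proofs from Section 2

**Proof of Lemma 1.** The $k$th term in (3) lies between $\lambda_\infty K^{-1/k}$ and $\lambda_1$. Multiplying $K$ by at most $3$ decreases that term by a factor of at most $3$. This proves part 1.

For part 2, choose $k$ with $\lambda_1\cdots\lambda_k\ge K(\Lambda_K/2)^k$. Let $E$ be the image under $A$ of the unit ball of $\mathbb R^k$. Take a maximal subset of $E$ with pairwise distances at least $\Lambda_K/2$. Balls of that radius around its points cover $E$, so by volume it has at least $K$ points. Their preimages are the required points.

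For part 3, let $k$ be the number of indices $i\le d$ with $\lambda_i>2\Lambda_K$. If $k=0$, take $\mathcal N=\{0\}$. Otherwise define $E$ as above. Take a maximal subset of $E$ that contains $0$ and has pairwise distances greater than $4\Lambda_K$.

Balls of radius $2\Lambda_K$ around these points are disjoint and lie in $2E$. Their number is therefore at most $\lambda_1\cdots\lambda_k/\Lambda_K^k\le K$. Let $\mathcal N$ consist of the preimages, padded with zeros. The first $k$ coordinates contribute at most $4\Lambda_K$ to the covering distance, and the others at most $2\Lambda_K$. ∎

## B Proofs from Section 3

**Proof of Lemma 2.** At the origin, $H=0$, $G=V_0(0)\le\sqrt2$ and $Z\le0$. At every point,
$$H\ge\frac{\|y\|^2}{2a}-1.1\|y\|\ge-1,\qquad G\ge-6T,\qquad Z\ge-CT.$$
This bounds the initial gap. We bound the smoothness of each part separately.

*The term $H$.* Near any point, at most one $\psi_\alpha$ is nonzero. By (5),
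$$\|\nabla^2H\|\le\frac1a+C\Big(\frac R{r^2}+\frac1r+\frac1R\Big)\le\frac{CR}{r^2}.$$

*The term $Z$.* The function $Q$ is half the squared distance to a ball, so its gradient is $1$-Lipschitz. The radial functions built from $\Gamma,W,\Phi$ have first and second derivatives bounded independently of the dimension. Hence the sum of the terms $-MW(\delta_j)-s_{j+1}\Phi(\delta_j)$ has a block tridiagonal Hessian of norm at most $C$.

Each remaining term contains a factor $\gamma_j$. On $\mathcal E$, the closed balls of radius $1/2$ around the keys are disjoint. So at most one such term is nonzero near any point, and its Hessian has norm at most $C/a^2\le C/r^2$.

*The term $G$.* Let $U(v)=\sqrt{r^2+\|v\|^2}$. This is a restriction of the Euclidean norm on $\mathbb R^{k+1}$, so $\|\nabla^2U\|\le C/U$ and $\|\nabla^3U\|\le C/U^2$.

Let $d_j$ be the distance from $v$ to the segment $[\theta_{j-1},\theta_j]$, which has length at most $6$. Integrating along the segment gives
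$$\|\nabla(V_j-V_{j-1})\|\le\frac C{r+d_j},\qquad \|\nabla^2(V_j-V_{j-1})\|\le\frac C{(r+d_j)^2}.$$
Since $d_j\ge\max\{0,|v_1-4j|-5\}$, we have $\sum_j(r+d_j)^{-2}\le C/r^2$.

The $vv$ block of $\nabla^2G$ thus has norm at most $C/r^2$. By Cauchy–Schwarz, the $vh$ block has norm at most $C/r$. The $hh$ block is block diagonal, with norm at most $C$ because $|V_j-V_{j-1}|\le6$. Adding the three parts proves the lemma. ∎

**Proof of Lemma 4.** Let $J_\alpha(x)$ be the Jacobian of $x\mapsto\psi_\alpha(v)\rho(y)$. Then $\xi=-\varsigma\sum_\alpha J_\alpha^\top\zeta_\alpha$, which has mean zero. At most one cell contributes to $\xi(x,z)$, and at most two contribute to an increment.

For a matrix $J$ with $D$ rows, a unit vector $q$ and $\zeta\sim\mathsf N(0,I_D/D)$,
$$\mathbb E\|J^\top\zeta\|^2\le\|J\|^2,\qquad \mathbb E\langle q,J^\top\zeta\rangle^2\le\|J\|^2/D.\tag{15}$$

The $y$-block of $J_\alpha$ is $\psi_\alpha(v)\nabla\rho(y)$, which has norm at most $C$. By (5) and the bound $|\psi_\alpha(v)-\psi_\alpha(v')|\le C\|B(v-v')\|$, it is $C$-Lipschitz with respect to $\|\cdot\|_\circ$. The first inequality in (15) gives the claimed bounds for the $y$-part of $\xi$.

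The whole Jacobian is bounded by some $C_*$ and is $C_*$-Lipschitz with respect to $\|\cdot\|_\circ$. Here $C_*$ depends on the invertible matrix $B$ and on $R$, but not on $D$. By the second inequality in (15), the second moment along any unit vector is at most $2C_*^2\varsigma^2/D$ for $\xi$. For an increment, it is at most that quantity times $\|x-x'\|_\circ^2$.

The $v$-part of $\xi$ has only $k$ coordinates, and the $h$-parts vanish. Taking $D\ge2C_*^2\max\{k,\kappa\}$ proves all the claims. ∎

## C Proofs from Section 4

We use the following result of Lugosi and Mendelson [10, Theorem 1]. Let $\delta\in(0,1)$, and take $b\ge C\log(2/\delta)$ independent draws of a random vector with mean $\mu$ and covariance $\Sigma$. There is an estimator $\tilde\mu$, depending only on the draws and on $\delta$, such that with probability at least $1-\delta$,
$$\|\tilde\mu-\mu\|\le C\Big(\sqrt{\operatorname{tr}\Sigma/b}+\sqrt{\|\Sigma\|\log(2/\delta)/b}\Big).$$

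**Proof of Lemma 6.** Fix one of the vectors, with mean $\mu$ and sample mean $\bar\mu$. Let $s_0=s/\sqrt b$, and apply the result above with $\delta=(2m)^{-2}$. Its error bound is at most
$$t=Cs_0\sqrt{1+\log(2m)/\kappa}.$$
Set $\hat\mu=\tilde\mu$ if $\|\tilde\mu-\bar\mu\|\le t+ms_0$, and $\hat\mu=\bar\mu$ otherwise.

Let $\mathcal B$ be the event that $\|\tilde\mu-\mu\|>t$ or $\|\bar\mu-\mu\|>ms_0$. Chebyshev's inequality gives $\mathbb P(\mathcal B)\le2/m^2$. Outside $\mathcal B$, the error of $\hat\mu$ is at most $t$. In all cases it is at most $\|\bar\mu-\mu\|+t+ms_0$. By Cauchy–Schwarz,
$$\mathbb E\max\{\|\hat\mu-\mu\|-t,\,0\}\le s_0\sqrt{\mathbb P(\mathcal B)}+ms_0\,\mathbb P(\mathcal B)\le\frac{4s_0}m.$$
Summing over the $m$ vectors bounds the expected largest error by $t+4s_0$. ∎
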